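\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Proof}{{\noindent\bf\underline{Proof}.}\ }
\newcommand{\qed}{~~\rule{1mm}{2mm}\par\medskip}

\title{The optimal accuracy in the identification of a sum of Abel kernels when the initial temperature is inexact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf\underline{Abstract}:}
Avdonin and Pandolfi identify the relaxation kernel of a slab with memory from two boundary fluxes, one of them produced by a ramp of initial temperature. We compute the best accuracy that any algorithm can obtain from these data when the ramp has an $L^2$ error $\ep$ and the fluxes have an $L^2$ error $\delta\le\ep$. The kernel is a sum of an unrestricted number of Abel kernels, with a priori bounds on exponents and weights, and the accuracy is that of its primitive in $L^2(0,T)$. We find the asymptotics of the logarithm of the worst case error as $\delta\to0$, uniformly for $\delta\le\ep\le1$. When $\delta$ is a power of $\ep$ the error is $\ep^{\omega+o(1)}$, where \emph{$\omega<1$ is an explicit ratio of elliptic integrals.} When $\ep$ is above an explicit threshold, the rate is the same as without the ramp, and it is worse than every power of $\delta$.

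\section{Introduction}

Let the temperature $\theta$ and the flux $q$ in a homogeneous slab with memory satisfy
\begin{equation}\label{eq:system}
\theta'=-q_x\,,\qquad q(x,t)=-\int_0^tN(t-s)\theta_x(x,s)\dd s\,,\qquad 0<x<\pi\,.
\end{equation}
Avdonin and Pandolfi~\cite{AP} recover a weakly singular relaxation kernel $N$ from two records of the flux at $x=\pi$. In the first experiment the initial temperature is a ramp, and in the second the slab is heated at $x=0$. A linear deconvolution then gives the primitive $\tilde N(t)=\int_0^tN(s)\dd s$. The kernels which motivate their paper are the finite sums of Abel kernels,
\begin{equation}\label{eq:abel}
N(t)=\sum_j\alpha_j\frac{t^{g_j-1}}{\Gamma(g_j)}\,,\qquad \hat N(\la)=\sum_j\alpha_j\la^{-g_j}\,,\qquad\alpha_j>0\,,
\end{equation}
where the hat denotes the Laplace transform.

A ramp can be prepared only approximately. According to the first theorem in the Appendix of~\cite{AP}, an error $\ep$ in $L^2(0,\pi)$ should change the flux by $O(\ep)$ in $L^2(0,T)$, so that it could be counted as noise of the sensor. This statement fails for Abel kernels, although the algorithm is correct (Remark~\ref{rem:L2}). One may still hope to repair the loss with a better algorithm, which exploits the very rigid form~(\ref{eq:abel}), or with a better sensor. We prove that no algorithm achieves an error $O(\ep)$, even if the noise of the sensor is an arbitrarily high power of $\ep$, and we find exactly which exponent can be achieved. We work under the following a priori information.

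\medskip
{\bf\underline{Assumption}:} The numbers $0<\gamma\le b<1$ and $M\ge2$ are fixed. The kernel belongs to the class $\cA$ of the sums~(\ref{eq:abel}) such that
\begin{itemize}
\item[\bf a)] $g_j\in I=[\gamma,1]$ for every $j$, and $\sum_j\alpha_j\le M$;
\item[\bf b)] $\sum_{g_j\le b}\alpha_j\ge1/M$.
\end{itemize}
Condition {\bf a)} bounds the singularity at $t=0$ from above and condition {\bf b)} bounds it from below. \emph{The number of terms is not restricted.} Throughout the paper
\[
\beta=\frac{1+\gamma}2\,,\qquad d=1-\frac\beta2=\frac{3-\gamma}4>\frac12\,.
\]

\section{Comments and references}

The algorithm with two measurements is due to Pandolfi~\cite{P1,P2} for smooth kernels, and~\cite{AP} extends it to singular ones. Avdonin, Ivanov and Wang~\cite{AIW} prove uniqueness on a finite time interval from the flux at the heated end, for kernels which are regular at $t=0$. A nonlinear method for weakly singular kernels is in~\cite{Janno}.

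Sums of powers occur also in fractional diffusion. Uniqueness of the orders and of the weights is proved in~\cite{LY}, and distributed orders are studied in~\cite{RZ}. The recent papers~\cite{AY,SSV} give stability estimates for a single order. We do not know of an earlier lower bound, or of an optimal rate, for the identification of the kernel with an inexact initial state. Conditions under which the output of a diagonal Volterra system is square integrable are studied, in the dual form, in~\cite{HJPP}.

Our proofs borrow from the theory of stable analytic continuation. The role of harmonic measure as a H\"older exponent is classical, see~\cite{Tref}. Optimal extrapolation is studied by means of Chebyshev expansions in~\cite{DT}, and for entire functions in~\cite{BDM}. The use of two positive measures with many equal moments is standard in the study of mixtures, where the scale $\log/\log\log$ also appears, see~\cite{WY}. The conformal map of the plane with two slits which we use is the one of Zolotarev's problem, see~\cite{Akh}. The steps specific to our problem are the reduction of the two experiments to a single extremal problem, and the construction of an initial temperature which hides the difference of two kernels.

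We use two classical facts, see~\cite{Rans}. The \emph{two constants theorem} states that if a subharmonic function is nonpositive in a domain and is at most $-A$ on a part of the boundary, then it is at most $-A$ times the harmonic measure of that part. \emph{Bernstein's lemma} implies that a polynomial of degree $n$ which is bounded by $1$ on $[0,1]$ is bounded by $6^n$ on the unit circle, so that its coefficients are at most $6^n$ in modulus.

\section{The optimal accuracy}

We fix $T>0$ and an input $f\in C^1([0,T])$ with $f(0)=0$, which is positive on some interval $(0,t_0)$. The experiments are those of~\cite{AP}.
\begin{enumerate}
\item Both ends are kept at temperature zero and $\theta(x,0)=\xi(x)$. The intended initial temperature is the ramp $\xi_0(x)=\pi-x$. The flux at $x=\pi$ is denoted $q_\xi$.
\item We impose $\theta(x,0)=0$, $\theta(0,t)=f(t)$, $\theta(\pi,t)=0$, and these conditions hold exactly. The flux at $x=\pi$ is denoted $q^f$. It has the form $K*f$, where $K$ depends only on $N$.
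\end{enumerate}
An index $i=1,2$ refers to the kernel $N_i$. We define
\[
E(\ep,\delta)=\sup\|\tilde N_1-\tilde N_2\|_{L^2(0,T)}\,,
\]
where the supremum is over the $N_i\in\cA$ and the real $\xi_i\in L^2(0,\pi)$ such that
\begin{align}
\label{eq:first}&\|\xi_i-\xi_0\|_{L^2(0,\pi)}\le\ep\,,\qquad\|q_{1,\xi_1}-q_{2,\xi_2}\|_{L^2(0,T)}\le\delta\,,\\
\label{eq:second}&\|q_1^f-q_2^f\|_{L^2(0,T)}\le\delta\,.
\end{align}
Suppose that each flux is recorded with an error at most $\delta/2$. Then \emph{every algorithm, linear or not, has worst case error at least $E(\ep,\delta)/2$,} since it may receive the average of the two sets of data. Conversely, any kernel in $\cA$ which is compatible with the data has error at most $E(\ep,\delta)$.

We shall compare $E$ with the value of an extremal problem. Let $\Omega$ be the complement of $I$ in the Riemann sphere, and let $\psi$ be the conformal map of $\Omega$ onto the unit disk given by
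\[
\frac12\Bigl(\psi(z)+\frac1{\psi(z)}\Bigr)=X(z)\,,\qquad X(z)=\frac{2z-1-\gamma}{1-\gamma}\,.
\]
Put $H_\sigma=\{\re z\le-\sigma\}$. For $0<\ep\le1$ and $m\ge0$, a function $F$ holomorphic in $\Omega$ is \emph{admissible} if
\[
|F|\le|\psi|^m\ \mbox{ in }\Omega\,,\qquad|F|\le\ep\ \mbox{ in }H_d\,.
\]
Let $S(\ep,m)$ be the supremum of $|F(z)|$ over the admissible $F$ and $z\in H_{1/2}$. Finally, put
\[
L=\log\frac1\delta\,,\qquad\ell=\frac L{\log L}\,.
\]

\begin{Theorem}\label{th:main}
As $\delta\to0$ we have, uniformly for $\delta\le\ep\le1$,
\[
E(\ep,\delta)=S(\ep,\ell)^{1+o(1)}\,.
\]
The lower bound is realized with $\xi_1=\xi_0$ and with kernels whose transforms are $\la^{-\gamma}$ plus at most $L$ further terms of total weight $o(1)$. For these examples, $q_{1,\xi_1}-q_{2,\xi_2}$ and $K_1-K_2$ are $o(\delta)$ uniformly on $(0,T]$.
\end{Theorem}

The rates are explicit at both ends of the range of $\ep$. Let
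\[
p_0=\frac{1-\gamma}4\,,\qquad p_1=\frac{3(1+\gamma)}4\,,\qquad p_2=\frac{7-\gamma}4\,,
\]
\begin{equation}\label{eq:omega}
J(\zeta)=\int_0^\zeta\frac{\dd v}{\sqrt{(p_1^2-v^2)(p_2^2-v^2)}}\,,\qquad\omega=1-\frac{J(p_0)}{J(p_1)}\in(0,1)\,,
\end{equation}
\[
\rho=\frac{2+\gamma+\sqrt{3(1+2\gamma)}}{1-\gamma}\,,\qquad\rho_0=\frac{5+\gamma+\sqrt{3(1+\gamma)(7-\gamma)}}{2(1-\gamma)}\,.
\]

\begin{Corollary}\label{cor:rates}
Let $\delta\to0$ and $\delta\le\ep\le1$.
\begin{enumerate}
\item If $\ell=o(\log(1/\ep))$, and in particular if $\delta=\ep^A$ with a fixed $A\ge1$, then
\[
E(\ep,\delta)=\ep^{\omega+o(1)}\,.
\]
\item If $\ep\ge\rho_0^{-\ell}$, then
\[
E(\ep,\delta)=\rho^{-(1+o(1))\ell}=\delta^{(\log\rho+o(1))/\log\log(1/\delta)}\,.
\]
The same formula holds when the first experiment, i.e.\ condition~(\ref{eq:first}), is omitted.
\item For every $\eta>0$ there is $c_\eta>0$ such that $E(\ep,\delta)\le\rho^{-(1+c_\eta)\ell}$ when $\ep\le\rho_0^{-(1+\eta)\ell}$ and $\delta$ is small.
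\end{enumerate}
\end{Corollary}

We add three comments.
\begin{enumerate}
\item With an exact ramp we have $E(0,\delta)\le\delta^{1-o(1)}$ (Remark~\ref{rem:last}). So the exponent $\omega<1$ is caused by the initial temperature and not by the sensor.
\item The second experiment alone determines the kernel, for every $T>0$, but without H\"older stability. The ramp begins to improve the rate when its error falls below $\rho_0^{-\ell}$.
\item The numbers $\omega$, $\rho$, $\rho_0$ depend only on $\gamma$. For $\gamma=1/2$ they are about $0.939$, $9.90$ and $10.91$. A longer observation does not change them. Neither do further inputs $f$ from a bounded set of $L^1(0,T)$, by the last statement of Theorem~\ref{th:main}.
\end{enumerate}

Theorem~\ref{th:main} is proved in the Appendix. The corollary follows from the theorem and Lemma~\ref{lem:S} below; for the omission of~(\ref{eq:first}) see Remark~\ref{rem:last}. The letters $c$, $C$ denote positive constants which depend only on $\gamma,b,M,T,f$. Dependence on a further parameter is shown by an index.

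\section{The flux and the extremal problem}

\subsection{The flux}

Let $\kappa(\la)=(\la/\hat N(\la))^{1/2}$, positive for $\la>0$.

\begin{Lemma}\label{lem:kappa}
There are $\varphi_0\in(\pi/2,\pi)$ and $R\ge1$ such that, for every $N\in\cA$, the function $\kappa$ is holomorphic on $\Sigma=\{|\la|\ge R,\ |\arg\la|\le\varphi_0\}$ and satisfies there
\[
5\le c|\la|^\beta\le\re\kappa\le|\kappa|\le C|\la|^{(1+b)/2}\,.
\]
\end{Lemma}
\Proof For $|\la|\ge1$ we have $M^{-1}|\la|^{-b}\le\hat N(|\la|)\le M|\la|^{-\gamma}$. Choose $b<b'<1$ and $\pi/2<\varphi_0<\pi/(1+b')$. The terms of $\hat N(\la)$ with $g_j>b'$ contribute at most $M|\la|^{-b'}$, which is $o(\hat N(|\la|))$ as $|\la|\to\infty$, uniformly in $\cA$. The arguments of the other terms lie between $0$ and $-b'\arg\la$, an angle smaller than $\pi/2$. Hence, for large $R$, the modulus $|\hat N(\la)|$ is comparable to $\hat N(|\la|)$, and $|\arg\kappa^2|\le(1+b')\varphi_0+o(1)$ stays away from $\pi$. The inequalities follow.\qed

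The transform of~(\ref{eq:system}) is $\la\hat\theta-\xi=\hat N\hat\theta_{xx}$. We solve this equation with the boundary conditions of the two experiments and we compute $-\hat N\hat\theta_x(\pi)$. With $G(k)=1/(k\sinh\pi k)$ we get
\begin{equation}\label{eq:fluxes}
\hat q_\xi=\int_0^\pi\xi(x)\frac{\sinh\kappa x}{\sinh\kappa\pi}\dd x\,,\qquad\hat K=\la G(\kappa)\,,\qquad\hat q_{\xi_0}=\frac1{\kappa^2}-\pi G(\kappa)\,.
\end{equation}
Since $\kappa^{-2}$ is the transform of $\tilde N$, we have $f'*\tilde N=f'*q_{\xi_0}+\pi q^f$. In our normalization this is the deconvolution problem of~\cite{AP}.

The quotient in~(\ref{eq:fluxes}) is at most $Ce^{-(\pi-x)\re\kappa}$ in modulus. So, on $\Sigma$,
\begin{equation}\label{eq:freq}
|\hat q_\xi(\la)|\le C\|\xi\|\,|\la|^{d-1}\,,\qquad|\hat K(\la)|\le Ce^{-c|\la|^\beta}\,.
\end{equation}
We fix $\sigma_0$ so large that the sector $|\arg(\la-\sigma_0)|\le\varphi_0$ is contained in $\Sigma$. Inversion along the boundary of this sector shows that $q_\xi$ and $K$ are continuous for $t>0$, with
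\begin{equation}\label{eq:time}
|q_\xi(t)|\le C\|\xi\|\,t^{-d}e^{\sigma_0t}\,,\qquad|K(t)|\le Ce^{\sigma_0t}\,.
\end{equation}

\begin{Remark}\label{rem:L2}{\rm
For $\xi=\sin nx$ we get $\hat q_\xi=(-1)^{n+1}n/(n^2+\kappa^2)$, as in~\cite{AP}. So, by~(\ref{eq:time}), the Fourier series used there converges to $q_\xi$ in $L^1(0,T)$. However, \emph{for every $N\in\cA$ there is $\xi\in L^2(0,\pi)$ such that $q_\xi\notin L^2(0,T)$.} Otherwise, the closed graph theorem and~(\ref{eq:time}) would give $|\hat q_\xi(\la)|\le C_N\|\xi\|\la^{-1/2}$ for large real $\la$. But the norm of the functional $\xi\mapsto\hat q_\xi(\la)$ is asymptotic to $(2\kappa)^{-1/2}$, and $\kappa=o(\la)$.

This applies to $\hat N=\la^{-\gamma}$, which satisfies the assumptions of~\cite{AP}. The proof in that paper shows that the fluxes of the single modes are bounded in $L^2(0,T)$. This is enough for Fourier coefficients in $l^1$, but not in $l^2$. The algorithm is not affected, since $q_{\xi_0}=\tilde N-\pi(1*K)$ is continuous on $[0,T]$.}
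\end{Remark}

\subsection{The extremal problem}

The level curves of $|\psi|$ are the ellipses with foci $\gamma$ and $1$. Therefore
\[
\max_{H_{1/2}}|\psi|=|\psi(-1/2)|=\frac1\rho\,,\qquad\max_{H_d}|\psi|=|\psi(-d)|=\frac1{\rho_0}\,.
\]
We note that $\rho>2+\sqrt3>e$.

\begin{Lemma}\label{lem:S}
Let $0<\ep\le1$, $m\ge0$, $k\ge0$ and $\eta>0$. Then:
\begin{itemize}
\item[\bf i)] $c\,\rho^{-m}\min\{1,\ep\rho_0^m\}^\omega\le S(\ep,m)\le\min\{\ep^\omega,\rho^{-m}\}$; in particular, $S(\ep,m)\ge c\,\ep^\omega\rho^{-m}$;
\item[\bf ii)] $S(\ep,m)\le C^{k+1}S(\ep,m+k)$;
\item[\bf iii)] $S(\ep,m)\le\rho^{-(1+c_\eta)m}$ if $\ep\le\rho_0^{-(1+\eta)m}$.
\end{itemize}
\end{Lemma}
\Proof In the variable $\zeta=z+d$ the point $z=-1/2$ is $p_0$, and $I$ is $[p_1,p_2]$. Let $I^*$ be the reflection of $I$ in the line $\re z=-d$. The integrand in~(\ref{eq:omega}) is single valued outside the two slits and it is $O(\zeta^{-2})$ at infinity. The periods of $J$ are the integer multiples of $2iB$, where $B=\int_{p_1}^{p_2}|J'(v)|\dd v$. So the function
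\[
u(z)=1-\frac{\re J(z+d)}{J(p_1)}
\]
is harmonic on the sphere outside $I\cup I^*$. It equals $0$ on $I$, $1$ on the line $\re z=-d$ and at infinity, and $2$ on $I^*$. Moreover,
\[
\phi(z)=\exp\bigl(\pi(J(z+d)-J(p_1))/B\bigr)
\]
is single valued, and $|\phi|=r^u$ with $r=e^{-\pi J(p_1)/B}<1$.

When $\zeta$ is in the open first quadrant, both factors $p_i^2-\zeta^2$ have argument in $(-\pi,0)$, so that $\im J'(\zeta)>0$. By this and by symmetry, $u(-1/2+iy)$ increases with $|y|$, and its minimum is $u(-1/2)=\omega$. For an admissible $F$ the two constants theorem gives
\begin{equation}\label{eq:twoconst}
|F(z)|\le\ep^{u(z)}\le\ep^\omega\qquad\mbox{when }\re z=-1/2\,.
\end{equation}
The upper bound in {\bf i)} follows from the maximum principle and from $|F|\le|\psi|^m$.

For the lower bound we fix a circle $\mathcal C$ around $I^*$ in $\{\re z<-d\}$. Outside $\mathcal C$ we put
\[
F_n(z)=\phi(z)^n-\frac1{2\pi i}\oint_{\mathcal C}\frac{\phi(v)^n}{z-v}\dd v\,.
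\]
We have subtracted the principal part of the Laurent expansion near $\mathcal C$, so $F_n$ extends holomorphically to $\Omega$. Since $u\ge1$ on $\mathcal C$, we have $|F_n-\phi^n|\le Cr^n$ for $\re z\ge-d$. By the maximum principle, $|F_n|\le Cr^n$ in $H_d$ and $|F_n|\le C$ in $\Omega$. As $\omega<1$, we also have $|F_n(-1/2)|\ge r^{n\omega}/2$ for $n\ge n_0$, with a fixed $n_0$. Let $n\ge n_0$ be the least integer with $r^n\le\min\{1,\ep\rho_0^m\}$. Then $C^{-1}F_n\psi^{\lceil m\rceil}$ is admissible, and its value at $-1/2$ gives the lower bound.

To prove {\bf ii)}, let $F$ be admissible for $(\ep,m)$, let $\re z=-1/2$, and fix $a\in(\omega,1)$. If $|z|$ exceeds a fixed number, then $au(z)\ge\omega$ and $|\psi(z)|^{1-a}\le1/\rho$. In this case~(\ref{eq:twoconst}) and {\bf i)} give
\[
|F(z)|\le\ep^{au(z)}|\psi(z)|^{(1-a)m}\le\ep^\omega\rho^{-m}\le C\rho^kS(\ep,m+k)\,.
\]
At the remaining points of the line $|\psi|\ge c$, and we use that $F\psi^{\lceil k\rceil}$ is admissible for $(\ep,m+k)$.

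To prove {\bf iii)}, note that $\log|F|-m\log|\psi|$ is nonpositive and subharmonic in $\Omega$ (the singularity at infinity is removable). There is a closed disk in $H_d$, depending on $\eta$, on which $|\psi|\ge\rho_0^{-1-\eta/2}$. On this disk our function is at most $-\frac12\eta m\log\rho_0$. By the two constants theorem it is at most $-c_\eta m$ on the compact subset $H_{1/2}\cup\{\infty\}$ of $\Omega$.\qed

\section{Appendix: justification of the rates}

Put $\Lambda=\ell+\log(1/\ep)$. Lemma~\ref{lem:S} gives, for small $\delta$ and $\delta\le\ep\le1$,
\begin{equation}\label{eq:size}
e^{-C\Lambda}\le S(\ep,\ell)\le e^{-c\Lambda}\,,\qquad\delta=o(S(\ep,m))\quad\mbox{for }m\le2\ell\,.
\end{equation}
So it is enough to prove that for each fixed $\eta\in(0,1/2)$ and all sufficiently small $\delta$,
\begin{equation}\label{eq:goal}
e^{-C\eta\Lambda}S(\ep,\ell)\le E(\ep,\delta)\le e^{C\eta\Lambda}S(\ep,\ell)\,,
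\end{equation}
with $C$ independent of $\eta$. One then lets $\eta$ tend to zero slowly. Below, $o(\cdot)$ refers to $\delta\to0$ with $\eta$ fixed, and it is uniform in $\ep$ and in the kernels. Any fixed power of $L$ is $e^{o(\Lambda)}$.

\subsection{Abel sums and Cauchy transforms}

For a real measure $\mu$ on $I$, of total variation $\|\mu\|$, let
\[
\tilde N_\mu(t)=\int\frac{t^g\dd\mu(g)}{\Gamma(1+g)}\,,\qquad F_\mu(z)=\int\frac{\dd\mu(g)}{z-g}\,,\qquad[\mu]_\sigma=\sup_{H_\sigma}|F_\mu|\,.
\]
The generating function of the Chebyshev polynomials $U_{n-1}(\cos\varphi)=\sin n\varphi/\sin\varphi$ gives
\begin{equation}\label{eq:cheb}
F_\mu=\sum_{n\ge1}a_n\psi^n\,,\qquad a_n=\frac4{1-\gamma}\int U_{n-1}(X(g))\dd\mu(g)\,,\qquad|a_n|\le Cn\|\mu\|\,.
\end{equation}
Since $\rho>e$, if $\|\mu\|\le2M$ then
\begin{equation}\label{eq:tail}
\sum_{n>L}|a_n\psi^n|=o(\delta)\qquad\mbox{in }H_{1/2}\,.
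\end{equation}

\begin{Lemma}\label{lem:mu}
Let $\|\mu\|\le2M$ and $0<\eta<1$.
\begin{itemize}
\item[\bf i)] Let $\sigma=1/2$ or $\sigma=d$. There is a closed disk $D\subset\{\re z>-\sigma\}$, independent of $\mu$, such that for every $v$ holomorphic in $\{\re z>-\sigma\}$,
\[
\Bigl|\int v\dd\mu\Bigr|\le C_\eta[\mu]_\sigma^{1-\eta}\max_D|v|\,.
\]
\item[\bf ii)] $\|\tilde N_\mu(\la\,\cdot)\|_{L^2(0,T)}\le C_\eta\la^{C_\eta}[\mu]_{1/2}^{1-\eta}$ for every $\la\ge1$.
\item[\bf iii)] $[\mu]_{1/2}\le C_\eta\|\tilde N_\mu\|_{L^2(0,T)}^{1-\eta}$.
\end{itemize}
\end{Lemma}
\Proof We have $|F_\mu|\le2M/\gamma$ for $|z-1|\ge1$. A M\"obius map sends the region between the circle $|z-1|=1$ and the line $\re z=-\sigma$ onto an annulus. The three circles theorem gives an intermediate circle $\partial D$, which surrounds $I$, on which $|F_\mu|\le(2M/\gamma)^\eta[\mu]_\sigma^{1-\eta}$. Now {\bf i)} follows from $2\pi i\int v\dd\mu=\oint_{\partial D}vF_\mu\dd z$.

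For {\bf ii)} we take $\sigma=1/2$ and $v(z)=(\la t)^z/\Gamma(1+z)$. For $0<t\le T$ we have $\max_D|v|\le C_\eta\la^{C_\eta}t^{-\sigma'}$ with some $\sigma'<1/2$, and this is square integrable.

For {\bf iii)} let $\dd\mu'=T^g\dd\mu/\Gamma(1+g)$. In $H_{1/2}$,
\[
|F_{\mu'}(z)|=\Bigl|\int_0^1t^{-z-1}\tilde N_\mu(Tt)\dd t\Bigr|\le\int_0^1t^{-1/2}|\tilde N_\mu(Tt)|\dd t\le C_\eta\|\tilde N_\mu\|_{L^2(0,T)}^{1-\eta}\,.
\]
We used H\"older's inequality with exponents $2/(1+\eta)$ and $2/(1-\eta)$, and the bound $|\tilde N_\mu|\le C$ on $[0,T]$. Now we apply {\bf i)} to $\mu'$, whose variation is at most $C$, and to $v(g)=\Gamma(1+g)T^{-g}/(z-g)$, which is bounded on $D$ uniformly for $z\in H_{1/2}$. This gives {\bf iii)} with the exponent $(1-\eta)^2$, which suffices since $\eta$ is arbitrary.\qed

\subsection{The lower bound}

{\bf The two kernels.}
Let $m=\lceil(1+\eta)\ell\rceil$, $Q=\lfloor L\rfloor$ and $S_1=S(\ep,m+1)$. By Lemma~\ref{lem:S}, $S_1\ge e^{-C\eta\Lambda}S(\ep,\ell)$. There is a function $F=\sum_{n>m}A_n\psi^n$, admissible for $(\ep,m+1)$, with real coefficients and with $\sup_{H_{1/2}}|F|\ge S_1/3$. Indeed, if $F$ is admissible then so are $(F(z)+\overline{F(\bar z)})/2$ and $(F(z)-\overline{F(\bar z)})/2i$. As $|F|\le1$, we have $\sum A_n^2\le1$.

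For $1\le k\le Q$ let $\varphi_k=k\pi/(Q+1)$. Let $\mu$ be the measure with the mass
\[
\frac{1-\gamma}{2(Q+1)}\,\sin\varphi_k\sum_{m<n\le Q}A_n\sin n\varphi_k
\]
at the point $X^{-1}(\cos\varphi_k)$ of $I$. The vectors $(\sin n\varphi_k)_{k}$, $1\le n\le Q$, are orthogonal and have squared length $(Q+1)/2$. Hence $\|\mu\|\le1/4$ by the Schwarz inequality, and the first $Q$ coefficients in~(\ref{eq:cheb}) are those of $F$. By~(\ref{eq:tail}) and the same estimate for $F$, we have $F_\mu-F=o(\delta)$ in $H_{1/2}$. So, by~(\ref{eq:size}),
\begin{equation}\label{eq:mu}
[\mu]_d\le2\ep\,,\qquad[\mu]_{1/2}\ge S_1/4\,,\qquad\int g^j\dd\mu=0\quad(0\le j<m)\,.
\end{equation}
Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition and let $\tau=e^{-\eta\Lambda}$. We define
\[
\hat N_1=\la^{-\gamma}+\tau\int\la^{-g}\dd\mu^+(g)\,,\qquad\hat N_2=\la^{-\gamma}+\tau\int\la^{-g}\dd\mu^-(g)\,.
\]
These kernels belong to $\cA$ and have the form stated in Theorem~\ref{th:main}. Lemma~\ref{lem:mu}~{\bf iii)} and~(\ref{eq:size}) give
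\begin{equation}\label{eq:far}
\|\tilde N_1-\tilde N_2\|_{L^2(0,T)}\ge c_\eta\tau S_1^{1/(1-\eta)}\ge e^{-C\eta\Lambda}S(\ep,\ell)\,.
\end{equation}
It remains to show that the experiments do not distinguish them.

We have $\kappa_1^{-2}-\kappa_2^{-2}=\Delta(\log\la)$, where $\Delta(s)=\tau e^{-s}\int e^{-gs}\dd\mu(g)$. Put $\delta_1=\delta^{1+\eta/2}$. In the half strip $\re s\ge0$, $|\im s|\le2\pi$, we have $|\Delta|\le1$ and
\begin{align}
\label{eq:D1}|\Delta(s)|&\le o(\ep)\,e^{(d'-1)\re s}\quad\mbox{for some $d'<d$ which depends on $\eta$}\,,\\
\label{eq:D2}|\Delta(s)|&\le\delta_1\quad\mbox{if }|s|\le10\log L\,.
\end{align}
For~(\ref{eq:D1}) we use Lemma~\ref{lem:mu}~{\bf i)} with $\sigma=d$, $v(z)=e^{-sz}$, and the equality $\tau\ep^{1-\eta}=e^{-\eta\ell}\ep$. For~(\ref{eq:D2}), Taylor's formula in $g$ and~(\ref{eq:mu}) give $|\Delta(s)|\le|s|^m/m!$, and $(10\log L)^m/m!=\delta^{1+\eta-o(1)}$.

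\medskip
{\bf The second flux.}
We call a function on the line $\re\la=\sigma_0$ \emph{negligible} if its modulus is at most $C\delta_1e^{-c|\la|^\beta}$. The inverse Laplace transform of such a function is $O(\delta_1)=o(\delta)$ on $(0,T]$. If $|\la|>L^2$ then $|\la|^\beta>L^{1+\gamma}$ and $e^{-c|\la|^\beta/2}\le\delta_1$. This gives the following test:
\begin{itemize}
\item[$(*)$] a function bounded by $Ce^{-c|\la|^\beta}Y(\la)$ is negligible if $Y\le C$ on the line and $Y\le C\delta_1$ for $|\la|\le L^2$.
\end{itemize}
By Lemma~\ref{lem:kappa}, $|\kappa_1-\kappa_2|\le C|\la|^4|\Delta(\log\la)|$, and $|G'|\le Ce^{-c|\la|^\beta}$ on the segment from $\kappa_1$ to $\kappa_2$. So~(\ref{eq:D2}) and $(*)$ show that \emph{$G(\kappa_1)-G(\kappa_2)$ and $\hat K_1-\hat K_2$ are negligible.} In particular~(\ref{eq:second}) holds.

\medskip
{\bf The initial temperature.}
From now on $\kappa=\kappa_2$. On a half line, the transform of the flux would be the spatial Laplace transform of the initial temperature, evaluated at $\kappa$. This suggests writing $\Delta$ as a function of $\kappa$. We have
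\[
\log\kappa(e^s)=\beta s+\chi(s)\,,\qquad\chi(s)=-\frac12\log\Bigl(1+\tau\int e^{-(g-\gamma)s}\dd\mu^-(g)\Bigr)\,,
\]
and $|\chi|\le\tau$, $|\chi'|\le\tau$ for $\re s\ge0$. Let $|k|>3$, $|\arg k|<3\pi/4$. For small $\tau$ the map $s\mapsto(\log k-\chi(s))/\beta$ is a contraction of $\{\re s\ge0\}$. Its fixed point $s(k)$ is holomorphic in $k$ and satisfies $|s(k)-\beta^{-1}\log k|\le2\tau$, so it lies in the half strip above. By uniqueness, $s(\kappa(\la))=\log\la$ for $\re\la=\sigma_0$.

Let $W(k)=\Delta(s(k))$. This function is real for real $k$, it satisfies $|W|\le1$, and
\begin{equation}\label{eq:W}
\begin{array}{c}
W(\kappa)=\kappa_1^{-2}-\kappa_2^{-2}\,,\qquad|W(k)|\le o(\ep)|k|^{-(1-d')/\beta}\,,\\[2mm]
|W(k)|\le\delta_1\quad\mbox{if }|k|\le2L^3\,.
\end{array}
\end{equation}
The value of $d$ is used here: $(1-d')/\beta>(1-d)/\beta=1/2$. By the Paley--Wiener theorem there is a real function $w$ such that
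\[
W(k)=\int_0^\infty e^{-ky}w(y)\dd y\quad(\re k>4)\,,\qquad\|e^{-4y}w\|_{L^2(0,\infty)}=o(\ep)\,.
\]
We choose
\[
\xi_1=\xi_0\,,\qquad\xi_2=\xi_0+h\,,\qquad h(x)=w(\pi-x)\,.
\]
Then $\|h\|_{L^2(0,\pi)}\le\ep$ for small $\delta$.

\medskip
{\bf The first flux.}
We must control the errors due to the finite thickness of the slab. They have to be smaller than $\delta$, which may be far smaller than $\ep$.

Since $W$ tends to zero at infinity, the inversion integral for $w(y)$, $y>0$, can be taken along the rays $k=4+te^{\pm2\pi i/3}$, $t\ge0$. These rays lie in the domain of $W$, and $|e^{ky}|=e^{4y-ty/2}$ on them. We split the integral at $t=L^3$ and we use~(\ref{eq:W}). This gives $|w(y)|\le C\delta_1e^{4y}$ for $y\ge\pi$. Hence the entire function $V(k)=\int_0^\pi e^{-ky}w(y)\dd y$ satisfies
\begin{equation}\label{eq:V}
|V(k)-W(k)|\le C\delta_1e^{-\pi\re k}\qquad(\re k\ge5)\,.
\end{equation}
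Let $Z(k)=e^{\pi k}V(k)$. In the half plane $\re k\le5$ we have $|Z|\le e^{5\pi}\|w\|_{L^1(0,\pi)}\le1$. On the boundary segment $\re k=5$, $|\im k|\le L^3$, we have $|Z|\le C\delta_1$, by~(\ref{eq:W}) and~(\ref{eq:V}). At the points with $\re k\le0$, $|k|\le L^2$, this segment has harmonic measure $1-O(1/L)$. So, by the two constants theorem,
\begin{equation}\label{eq:Z}
|Z(k)|\le C\delta_1^{1-O(1/L)}\le C\delta_1\qquad(\re k\le0,\ |k|\le L^2)\,.
\end{equation}
Formula~(\ref{eq:fluxes}) gives
\[
\hat q_{2,h}-W(\kappa)=\frac{V(\kappa)-W(\kappa)+e^{-2\pi\kappa}W(\kappa)-e^{-\pi\kappa}Z(-\kappa)}{1-e^{-2\pi\kappa}}\,.
\]
If $|\la|\le L^2$ then $|\kappa|\le L^2$, by Lemma~\ref{lem:kappa}. So this function is negligible, by (\ref{eq:W})--(\ref{eq:Z}) and $(*)$. Finally,
\[
\hat q_{1,\xi_1}-\hat q_{2,\xi_2}=\bigl(W(\kappa)-\hat q_{2,h}\bigr)-\pi\bigl(G(\kappa_1)-G(\kappa_2)\bigr)
\]
is negligible too, and~(\ref{eq:first}) holds. Together with~(\ref{eq:far}), this proves the first inequality in~(\ref{eq:goal}) and the statements on the examples.

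\subsection{The upper bound}

Let $N_i\in\cA$ and $\xi_i$ satisfy~(\ref{eq:first}) and~(\ref{eq:second}). We write $\hat N_1-\hat N_2=\int\la^{-g}\dd\nu(g)$ and we put
\[
\la_0=\frac{2L}T\,,\qquad\dd\mu=\la_0^{-g}\dd\nu\,,\qquad\Phi(s)=\int e^{-gs}\dd\mu(g)=(\hat N_1-\hat N_2)(\la_0e^s)\,.
\]
For small $\delta$ we have $\|\mu\|\le2M$, and $\Phi$ and all its derivatives are bounded by $2M$ for $s\ge0$. Note that $\tilde N_1(t)-\tilde N_2(t)=\tilde N_\mu(\la_0t)$.

We extend $f$ by zero for $t>T$. Let $\la\ge\la_0$ be real. We split the Laplace integrals at $t=T$ and we use the Schwarz inequality, (\ref{eq:time}) and $e^{-\la T}\le\delta e^{-\la T/2}$. We get
\begin{equation}\label{eq:data}
|\hat q_{1,\xi_1}-\hat q_{2,\xi_2}|+|\hat f|\,|\hat K_1-\hat K_2|\le C\delta\la^{-1/2}\,.
\end{equation}

{\bf The first flux.}
By~(\ref{eq:freq}), (\ref{eq:data}) and $\delta\le\ep$, we have $|\hat q_{1,\xi_0}-\hat q_{2,\xi_0}|\le C\ep\la^{d-1}$. The derivative of $k^{-2}-\pi G(k)$ with respect to $k^{-2}$ tends to $1$ as $k\to+\infty$. So~(\ref{eq:fluxes}) gives the same bound for $|\kappa_1^{-2}-\kappa_2^{-2}|$, and hence $|\Phi(s)|\le CL\ep e^{ds}$ for $s\ge0$. In $H_d$ we have $F_\mu(z)=-\int_0^\infty e^{zs}\Phi(s)\dd s$. We use the last bound for $s\le2L$, and $|\Phi|\le2M$ for $s>2L$. The result is
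\begin{equation}\label{eq:half}
[\mu]_d\le CL^2\ep\,.
\end{equation}

{\bf The second flux.}
Let $\la_0\le\la\le e\la_0$. Since $f$ is positive near $t=0$, we have $\hat f(\la)\ge e^{-o(L)}$. By Lemma~\ref{lem:kappa}, $5\le\kappa_i=o(L)$. Also $-G'(k)\ge e^{-2\pi k}$ for $k\ge5$. So~(\ref{eq:data}) gives $|\kappa_1-\kappa_2|\le\delta^{1-o(1)}$, and therefore $|\Phi|\le\delta^{1-o(1)}$ on $[0,1]$.

On this interval $\Phi$ differs from its Taylor polynomial of degree $n=\lfloor\ell\rfloor$ by at most $2M/(n+1)!=\delta^{1-o(1)}$. We apply Bernstein's lemma to this polynomial. As $6^n=e^{o(L)}$, we get
\begin{equation}\label{eq:moments}
\Bigl|\int g^j\dd\mu\Bigr|\le j!\,\delta^{1-o(1)}\qquad(0\le j\le\ell)\,.
\end{equation}

{\bf Conclusion.}
We put $m=0$ if $\log(1/\ep)>\ell/\eta$, and $m=(1-\eta)\ell$ otherwise. In both cases $\ell-m\le\eta\Lambda$.

Consider the second case, where both $\ep$ and $S(\ep,m)$ are $\delta^{o(1)}$. The moduli of the coefficients of the polynomial $U_{n-1}(X(g))$ have sum at most $C^n$, and $j!\le L^m=\delta^{\eta-1}$ for $j\le m$. Thus~(\ref{eq:cheb}) and~(\ref{eq:moments}) give $\sum_{n<m}|a_n|\le\delta^{\eta-o(1)}$. In the first case this sum is empty.

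By~(\ref{eq:size}) and~(\ref{eq:tail}), in both cases the function $P=\sum_{m\le n\le L}a_n\psi^n$ (with $a_0=0$) satisfies
\[
|F_\mu-P|\le\min\{\ep,S(\ep,m)\}\qquad\mbox{in }H_{1/2}\,.
\]
We have $|P|\le CL^2|\psi|^m$ in $\Omega$ by~(\ref{eq:cheb}), and $|P|\le CL^2\ep$ in $H_d$ by~(\ref{eq:half}). So $P/(CL^2)$ is admissible, and Lemma~\ref{lem:S}~{\bf ii)} gives
\[
[\mu]_{1/2}\le CL^2S(\ep,m)\le e^{C\eta\Lambda}S(\ep,\ell)\,.
\]
Lemma~\ref{lem:mu}~{\bf ii)} with $\la=\la_0$, together with~(\ref{eq:size}), now gives the second inequality in~(\ref{eq:goal}). Theorem~\ref{th:main} is proved.\qed

\begin{Remark}\label{rem:last}{\rm
The last proof has three further consequences.
\begin{itemize}
\item When $\ep=1$, the bound for $P$ in $H_d$ follows from the bound in $\Omega$, so~(\ref{eq:first}) is not used. On the other hand, omitting~(\ref{eq:first}) can only increase the supremum. This completes the proof of Corollary~\ref{cor:rates}.
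\item If $\xi_1=\xi_2=\xi_0$, the proof of~(\ref{eq:half}) holds with $1/2$ and $\delta$ in place of $d$ and $\ep$. Then Lemma~\ref{lem:mu}~{\bf ii)} gives $E(0,\delta)\le\delta^{1-o(1)}$.
\item The loss of accuracy is located at the singularity of the kernel: condition~(\ref{eq:second}) alone implies $|N_1-N_2|\le\delta^{1-o(1)}$ on each compact subset of $(0,+\infty)$. Indeed, $N_1(t)-N_2(t)=\int v\dd\mu$ with $v(z)=(\la_0t)^z/(t\Gamma(z))$. On the circle $|z|=\ell/\log L$ we have $|v|\le e^{O(\ell)}$, so the $j$-th Taylor coefficient of $v$ is at most $e^{O(\ell)}(\ell^{-1}\log L)^j$. We integrate the series, using~(\ref{eq:moments}) for $j\le\ell$ and $\|\mu\|\le2M$ for $j>\ell$. Both parts are at most $\delta^{1-o(1)}$.
\end{itemize}}
\end{Remark}

\end{document}
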